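\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\size}[1]{\operatorname{size}_{\mathrm{#1}}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}

\title{The size of mixed-integer and bilevel formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
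\maketitle

\begin{abstract}
For every finite union of rational polyhedra we determine, up to a polynomial, the binary length of its smallest rational mixed-integer linear, continuous bilevel and mixed-integer bilevel formulation, whenever one exists. For mixed-integer linear formulations three quantities matter: the length of the coefficients needed to describe the set, the nondeterministic circuit complexity of its rational points, and the length of a linear extended formulation of its recession cone. A continuous follower removes the third quantity. An integer follower also replaces $\NP$ by $\Sigma_2^p$ in the second. For formulations with integer variables, these results extend to all representable sets, up to a polynomial in a height that also records a common period of the set. With no height term, we show that bilevel formulations are polynomially equivalent to unions of mixed-integer sets listed by Boolean circuits. It follows that the follower's integer variables can always be removed at polynomial cost, up to topological closure, if and only if $\coNP\subseteq\NP/\poly$.
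\end{abstract}

\section{Introduction}\label{s:intro}

The subject of this paper is the size of \emph{mixed-integer bilevel linear} (MIBL) systems
\begin{equation}\label{eq:mibl}
\begin{aligned}
&Ax+By\le b,\qquad x_i\in\Z\text{ for }i\in\mathcal I_L,\\
&y\in\arg\max_{y'}\{f^\top y' : Cx+Dy'\le g,\ y'_i\in\Z\text{ for }i\in\mathcal I_F\},
\end{aligned}
\end{equation}
with rational data, in which a leader picks $x$ and a follower answers with $y$. Such a system is a \emph{formulation} of $S\subseteq\R^n$ if projecting its solutions onto the first $n$ coordinates of $x$ gives $S$. Without a follower we have a mixed-integer linear (MILP) formulation. If $\mathcal I_F=\emptyset$ the formulation has integer variables in the upper level only (BLP-UI), and if $\mathcal I_L=\mathcal I_F=\emptyset$ it is continuous (CBL).

Which sets have formulations is well understood. Jeroslow and Lowe \cite{JL} proved that the MILP-representable sets are the sums of a finite union of polytopes and a finitely generated monoid. Basu, Ryan and Sankaranarayanan \cite{BRS} proved that CBL formulations give the finite unions of polyhedra and that BLP-UI formulations give the finite unions of MILP-representable sets. An integer follower can produce sets that are not closed \cite{KQR}, but the main theorem of \cite{BRS} says that their closures are again BLP-UI-representable. There is a parallel theory for convex constraints \cite{LVZ,XWY}.

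These theorems do not say which sets have \emph{small} formulations. Their constructions write out every member of a union, and the unions met in practice have exponentially many members. The conclusion of \cite{BRS} accordingly asks whether anything is gained computationally by passing from a bilevel program to a disjunction, and which disjunctions can be handled as bilevel programs. We take up the question behind both: how long is the shortest formulation of a given set?

Partial answers are known. Many techniques give small formulations of structured sets \cite{Vielma}, and continuous bilevel programs can be solved through MILPs of polynomial size \cite{Buchheim}. For subsets of $\{0,1\}^n$, it is a folklore consequence of Cook's theorem that small MILP formulations correspond to small nondeterministic circuits (compare \cite{Yannakakis}). Exponential lower bounds hold when the number of integer variables is restricted \cite{HWZ,CWZ}. Finally, bilevel programs with binary variables are $\Sigma_2^p$-hard \cite{Jeroslow85}, which is the standard evidence against small single-level reformulations \cite{Woeginger}. We know of no characterization of formulation size for sets with continuous coordinates or unbounded directions.

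Our first result is such a characterization (Theorems~\ref{thm:main} and~\ref{thm:height}). A sequence of MILP-representable finite unions of rational polyhedra has MILP formulations of polynomial size if and only if
\begin{enumerate}[(a)]
\item the sets have polynomial dimension and can be described by inequalities of polynomial length, however many;
\item membership of rational points is in $\NP/\poly$; and
\item the recession cones have linear extended formulations of polynomial length.
\end{enumerate}
For bounded sets condition (c) is void. The test in (b) is an arbitrary computation on the digits of a rational point. It need not produce a polyhedron containing the point, yet the resulting formulation is exact on all real points. The same theorem says what a follower contributes. Small CBL formulations exist exactly when (a) and (b) hold, and small MIBL formulations exactly when they hold with $\Sigma_2^p$ in place of $\NP$.

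Representable sets may also be periodic. The results for MILP, BLP-UI and MIBL formulations hold for all representable sets up to a polynomial in a \emph{height}, which measures both the coefficients and a common period. For such sets a small formulation does not force a small height (Remark~\ref{rem:limits}). Our second result therefore characterizes bilevel formulations with no height term: they are interchangeable, in polynomial time, with the disjunctions of \cite{BRS} when the members of the disjunction are listed by a circuit (Theorem~\ref{thm:listing}).

This determines the cost of the main theorem of \cite{BRS}. The worst-case size of a BLP-UI formulation for the closure of an MIBL-representable set is polynomially related, in both directions, to the nondeterministic circuit complexity of unsatisfiability (Theorem~\ref{thm:price}). So the familiar obstruction from binary programs is the only one, even with unbounded integer variables and with continuous leader variables in the follower's constraints.

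The main difficulty in the first result is that a formulation must handle a real point, while a circuit reads only finitely many digits. We tie the real point to a rational one that lies on the same side of every hyperplane with small coefficients. This idea goes back to Meyer auf der Heide \cite{MadH} and to Fournier and Koiran \cite{FK}, whose transfer theorems for additive real machines are the closest antecedent of our work. Their point location uses an $\NP$ oracle, which would put condition (b) too high in the polynomial hierarchy. We use instead the decomposition of Frank and Tardos \cite{FT}, whose correctness can be enforced by a few linear inequalities. A second difficulty is to show that a MILP-representable set of small height has a Jeroslow--Lowe decomposition whose monoid is no harder to formulate than the recession cone (Lemma~\ref{lem:shortJL}). A recent result in a similar spirit turns efficient optimization algorithms into small virtual extended formulations of polytopes \cite{VEF}.

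Section~\ref{s:defs} contains the definitions and Section~\ref{s:results} the statements. Section~\ref{s:cells} develops the geometric tools. Section~\ref{s:listing} relates bilevel formulations to circuits, Section~\ref{s:membership} builds formulations from membership tests, and Section~\ref{s:conclusion} lists what remains open.

\subsection*{Some notation}

We write $\|\cdot\|$ for the maximum norm and apply $\floor{\cdot}$ coordinatewise. A \emph{generalized polyhedron} is a finite intersection of open and closed rational halfspaces. Circuits are Boolean, with AND and NOT gates and constants, and their size counts inputs, gates and outputs. We freely use the simulation of polynomial-time algorithms by circuits of polynomial size. We write $\alpha\preceq\beta$ if $\alpha\le(\beta+2)^c$ for an absolute constant $c$, and $\alpha\simeq\beta$ if both $\alpha\preceq\beta$ and $\beta\preceq\alpha$. The constant never depends on the set or its dimension. Standard polyhedral facts can be found in \cite{Schrijver}.

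\section{Key definitions}\label{s:defs}

We first define the quantity to be determined, and then the three quantities that determine it.

\begin{Def}[Formulation size]
The \emph{size} of a formulation is the binary length of its data, with every variable and matrix entry written out. The least sizes of MIBL, BLP-UI, CBL and MILP formulations of $S$ are $\size{MIBL}(S)$, $\size{UI}(S)$, $\size{CBL}(S)$ and $\size{MILP}(S)$. The least size of a MILP formulation without integer variables is $\size{LP}(S)$. A \emph{generalized MILP formulation} is a MILP formulation in which some rows may be strict.
\end{Def}

Thus $n\le\size{MIBL}(S)\le\size{UI}(S)\le\min\{\size{CBL}(S),\size{MILP}(S)\}$. Clearing denominators costs only a polynomial, so we take all data to be integral.

\begin{remark}
Counting only variables and constraints would trivialize the question for $X\subseteq\{0,1\}^n$. Put $\langle x\rangle=\sum_i2^{i-1}x_i$ and $\alpha=\frac12\sum_{x\in X}4^{-\langle x\rangle}$. A binary vector $x$ is in $X$ exactly when the fractional part of $4^{\langle x\rangle}\alpha$ lies in $[1/2,2/3]$. This can be written with $O(n)$ big-$M$ constraints, whose coefficients are exponentially long.
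\end{remark}

\begin{Def}[Height and facet complexity]
The \emph{height} $h(S)$ of $S\subseteq\R^n$ is the least integer $h\ge1$ such that, for one integer \emph{modulus} $1\le Q\le2^h$, the set $S$ is a Boolean combination of sets
\begin{equation}\label{eq:atom}
\{x : a^\top x+b^\top\floor{x/Q}\le\beta\},\qquad (a,b,\beta)\in\Z^{2n+1},\quad\|(a,b,\beta)\|\le2^h .
\end{equation}
The \emph{facet complexity} $\varphi(S)$ is defined in the same way with $b=0$. Either may be infinite. We call $S$ \emph{polyhedral} if $\varphi(S)<\infty$, that is, if it is a finite union of generalized polyhedra.
\end{Def}

The number of inequalities is not counted. For example, every subset of $\{0,1\}^n$ has height $1$, and so does $\Z^n$.

\begin{Def}[Membership complexity]\label{def:cert}
An \emph{$L$-bit point} is a vector $u/q$ with $(u,q)\in\Z^{n+1}$, $q>0$ and $\|(u,q)\|<2^L$. Let $\cert_2(S,L)$ be the least size of a circuit $\Theta$ such that, for all such pairs $(u,q)$ written in binary,
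\[
u/q\in S\quad\iff\quad\text{there is a $p$ such that }\Theta(u,q,p,p')=1\text{ for all }p'.
\]
Here $p$ and $p'$ are further Boolean inputs. Define $\cert_1(S,L)$ likewise, with no inputs $p'$. For $S$ of finite height, put $\cert_i(S)=\cert_i\big(S,(n+h(S))^\kappa\big)$, where $\kappa$ is an absolute constant fixed in Section~\ref{ss:proof}.
\end{Def}

Since inputs are counted, $\cert_i(S)\ge n$. The third quantity comes from the following theorem.

\begin{theorem}[Jeroslow and Lowe \cite{JL}]\label{thm:JL}
A set is MILP-representable if and only if it equals $P+M$, where $P$ is a finite union of rational polytopes and $M$ is the set of nonnegative integer combinations of finitely many integer vectors.
\end{theorem}

In particular, MILP-representable sets are closed.

\begin{Def}[Recession cone]
If $S\ne\emptyset$ is at finite Hausdorff distance from a closed convex cone, that cone is unique and is denoted $\rec(S)$.
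\end{Def}

In Theorem~\ref{thm:JL} we have $\rec(P+M)=\cone(M)$ if $P\ne\emptyset$. For a nonempty generalized polyhedron $Z$, the cone $\rec(Z)$ is the usual recession cone of $\cl(Z)$, and $Z+\rec(Z)=Z$.

Our last definition gives a succinct form to the disjunctions of \cite{BRS}.

\begin{Def}[Listing]
A \emph{listing} of $S\subseteq\R^n$ is a pair of circuits $\Phi,\Psi$ with the following properties. On an \emph{index} $p\in\{0,1\}^k$, the circuit $\Phi$ outputs the integer data of a generalized MILP formulation of a set $T_p\subseteq\R^n$. The dimensions of the system, the integer variables, the strict rows and the number of bits per entry do not depend on $p$. The index is \emph{accepted} if $\Psi(p,p')=1$ for all $p'\in\{0,1\}^{k'}$, and
\[
S=\bigcup_{p\text{ accepted}}T_p .
\]
The size of the listing is the total size of the two circuits. It is \emph{plain} if $k'=0$ and no row is strict. It is \emph{continuous} if it is plain and has no integer variables.
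\end{Def}

\section{Main results}\label{s:results}

Our main theorem compares each formulation size with the quantities just defined.

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^n$ be nonempty and of finite height $h$.
\begin{enumerate}[(i)]
\item $\size{MIBL}(S)+h\ \simeq\ h+\cert_2(S)$.
\item If $S$ is closed, then $\size{UI}(S)+h\ \simeq\ h+\cert_1(S)$.
\item If $S$ is closed and polyhedral, then $\size{CBL}(S)+h\ \simeq\ h+\cert_1(S)$.
\item If $S$ is MILP-representable, then $\size{MILP}(S)+h\ \simeq\ h+\cert_1(S)+\size{LP}(\rec(S))$.
\end{enumerate}
\end{theorem}

The next result shows that the theorem applies to every representable set. It also shows that, for bounded sets and for polyhedral sets, the term $h$ can be deleted from all four left-hand sides.

\begin{theorem}\label{thm:height}
A set $S\subseteq\R^n$ is MIBL-representable if and only if it has finite height. If such a set is bounded or polyhedral, then
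\[
h(S)\le\varphi(S)\preceq\min\{\size{MIBL}(S),\ n+h(S)\}.
\]
\end{theorem}

The first sentence is close to the qualitative results of \cite{BRS} and to Weispfenning's quantifier elimination \cite{Weispfenning}; the point is the bound. Together the two theorems give the criterion announced in the introduction.

\begin{corollary}\label{cor:family}
Let $S_k\subseteq\R^{n_k}$, $k\ge1$, be nonempty polyhedral sets, and let $\mathcal L=\{(1^k,x):x\in S_k\cap\Q^{n_k}\}$. Choose a row of Table~\ref{table} whose assumption holds for all $S_k$. The sets have formulations of that kind of size polynomial in $k$ if and only if $n_k+\varphi(S_k)$ is polynomially bounded and the condition in that row holds.
\end{corollary}

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Formulation & Assumption on $S_k$ & Condition\\
\hline
MILP & MILP-representable & $\mathcal L\in\NP/\poly$, and $\size{LP}(\rec(S_k))$ is polynomially bounded\\
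CBL & closed & $\mathcal L\in\NP/\poly$\\
BLP-UI & closed & $\mathcal L\in\NP/\poly$\\
MIBL & none & $\mathcal L\in\Sigma_2^p/\poly$\\
\hline
\end{tabular}}
\caption{Polynomial-size formulations of polyhedral sets.}\label{table}
\end{table}

For bilevel formulations we also have a characterization with no height term and no assumption on the set.

\begin{theorem}\label{thm:listing}
MIBL formulations and listings can be converted into each other in polynomial time, preserving the set described. The same holds for BLP-UI formulations and plain listings, and for CBL formulations and continuous listings.
\end{theorem}

We apply this to the removal of the follower's integer variables. Let $\rho(s)$ be the maximum of $\size{UI}(\cl(S))$ over all $S$ with $\size{MIBL}(S)\le s$. Fix a standard encoding of circuits that allows padding, and let $\nu(s)$ be the least size of a nondeterministic circuit recognizing the encodings of length $s$ of unsatisfiable circuits.

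\begin{theorem}\label{thm:price}
There is an integer $c$ such that $\rho(s)\preceq\nu(s^c)$ and $\nu(s)\preceq\rho(s^c)$ for all $s\ge2$. In particular, $\rho$ is polynomially bounded if and only if $\coNP\subseteq\NP/\poly$. This remains true if $\rho$ is defined using only bounded sets, with $\size{MILP}$ in place of $\size{UI}$.

Moreover, MIBL formulations can be converted into BLP-UI formulations of their closures in polynomial time if and only if $\NP=\coNP$.
\end{theorem}

Two other conversions in \cite{BRS} have exponential cost with no complexity assumption: writing out the disjunction, and taking complements. Part (i) below rests on Rothvoss's theorem \cite{Rothvoss}. Sets like those in part (ii) are familiar in Presburger arithmetic \cite{HKMMZ}.

\begin{corollary}\label{cor:gaps}
\begin{enumerate}[(i)]
\item For even $m$, let $C_m$ be the cone generated by the incidence vectors of the perfect matchings of the complete graph $K_m$. Then $\size{CBL}(C_m)\preceq m$. If $C_m$ is a union of finitely many sets given by MILP formulations, these formulations have $2^{\Omega(m)}$ rows in total.
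\item There are sets $E_k\subseteq\Z$ with $\size{UI}(E_k)\preceq k$ and $\size{MIBL}(\R\setminus E_k)\ge2^{\Omega(k)}$.
\end{enumerate}
\end{corollary}

\section{Cells of the arrangement of small hyperplanes}\label{s:cells}

This section collects four tools. The first three are variations on standard estimates, adapted to strict inequalities. The fourth links real points to Boolean data.

For an integer $N\ge1$, two points of $\R^d$ lie in the same \emph{$N$-cell} if they give the same sign in $\{-,0,+\}$ to $a^\top x-\beta$ for every $(a,\beta)\in\Z^{d+1}$ of norm at most $N$. Cells are generalized polyhedra, and $\varphi(S)\le t$ means that $S$ is a union of $2^t$-cells. Put
\[
\Gamma(d,N)=(d+1)(dN)^d .
\]
The following lemma uses the proximity argument of Cook, Gerards, Schrijver and Tardos \cite{CGST}.

\begin{lemma}\label{lem:shrink}
Let $Z$ be the $N$-cell of $x\in\R^d$ and let $\Gamma=\Gamma(d,N)$.
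\begin{enumerate}[(i)]
\item We can write $x=x^0+\sum_{j=1}^d\lambda_jw^j$ with $x^0\in Z$, $\lambda_j\ge0$, $w^j\in\rec(Z)\cap\Z^d$ and $\|x^0\|,\|w^j\|\le\Gamma$.
\item For every integer $q\ge1$ there is $w\in\rec(Z)\cap\Z^d$ with $x-qw\in Z$ and $\|x-qw\|\le(d+1)q\Gamma$.
\item Let $x'=x-w$, with $w$ as in (ii) for $q=1$. Let $a\in\Z^d$ have norm at most $N$ and let $\sigma\ge0$ be real. If $a^\top x\le\sigma$ then $a^\top x'\le\sigma$, and if $a^\top x<\sigma$ then $a^\top x'<\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the vectors $v\in\R^{d+1}$ such that, for every $a\in\Z^{d+1}$ of norm at most $N$, the number $a^\top v$ is zero or has the sign of $a^\top(1,x)$. They form a polyhedral cone inside an orthant. By Cramer's rule its extreme rays contain integer vectors of norm at most $(dN)^d$. Carath\'eodory's theorem gives $(1,x)=\sum_j\mu_j(t_j,w^j)$ with at most $d+1$ such vectors and all $\mu_j>0$.

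If $t_j\ge1$ then $\mu_j\le1$. If $t_j=0$ then $w^j\in\rec(Z)$, and this happens for at most $d$ indices. Let $x^0=\sum_j\min\{\mu_j,1\}w^j$. Then $(1,x^0)$ is a positive combination of the same vectors as $(1,x)$, so $x^0\in Z$. Also $x-x^0=\sum_{j:\mu_j>1}(\mu_j-1)w^j$. Padding with zero terms proves (i).

For (ii), take $w=\sum_j\floor{\lambda_j/q}w^j$. For (iii), if $a^\top x\le0$ then $a^\top x'$ has the same sign as $a^\top x$, because $x'\in Z$. If $a^\top x>0$ then $a$ is positive on $Z$, so $a^\top w\ge0$ and $a^\top x'\le a^\top x$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $G\subseteq\R^d$ be a generalized polyhedron given by integer data of absolute value at most $N$. Every coordinate projection of $G$ is a generalized polyhedron given by integer data of absolute value at most $N\,\Gamma(d,N)$.
\end{lemma}

\begin{proof}
Write the rows as $a_i^\top x+b_i^\top w\le c_i$, some of them strict, where $w$ is to be eliminated. By Motzkin's transposition theorem, $x$ is in the projection if and only if $\sum_i\mu_i(c_i-a_i^\top x)\ge0$ for all $\mu\ge0$ with $\sum_i\mu_ib_i=0$, with strict inequality when $\mu$ is positive on a strict row. It suffices to impose this for the extreme rays of the cone of such $\mu$. Each contains an integer vector with at most $d+1$ nonzero entries, all at most $(dN)^d$.
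\end{proof}

\begin{lemma}\label{lem:closure}
Let $T$ have a generalized MILP formulation of size $s$.
\begin{enumerate}[(i)]
\item If the system is feasible, it has a rational solution of length $\preceq s$.
\item A MILP formulation of $\cl(T)$ with the same integer variables can be computed in polynomial time.
\end{enumerate}
Consequently, a listing of $S$ can be turned in polynomial time into a listing of $\cl(S)$ that has no strict rows, the same integer variables and the same circuit $\Psi$.
\end{lemma}

\begin{proof}
Let $\xi\in\R^d$ be the continuous variables and $z$ the integer ones, and let $N\ge1$ bound the data. Fix an integer $z$ that extends to a solution. Maximize $t\le1$ subject to the weak rows and to a slack of at least $t$ in every strict row. This linear program has a positive optimum and an integer right-hand side. By Cramer's rule the optimum is at least $\delta=((d+1)N)^{-(d+1)}$. Thus $z$ also extends to a solution of the \emph{tightened} system, in which strict rows must have slack at least $\delta$. Part (i) follows, since feasible MILPs have solutions of polynomial length \cite[Section~4.8]{CCZ}.

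For (ii), take variables $(\xi,\xi',z)$. Require $(\xi',z)$ to solve the tightened system and $(\xi,z)$ to solve the system with all rows made weak. Read the first $n$ coordinates from $(\xi,z)$. The resulting set contains $T$ and is closed by Theorem~\ref{thm:JL}. It lies in $\cl(T)$, because $((1-\varepsilon)\xi+\varepsilon\xi',z)$ solves the original system for $0<\varepsilon\le1$. For a listing, apply this to every $T_p$ with a common $N$.
\end{proof}

A cell is defined by exponentially many inequalities. We now cover the cells by sets with small formulations, each named by a matrix. The essential feature is that \emph{every} matrix names a subset of a single cell, so that nothing has to be verified. The decomposition is that of Frank and Tardos \cite{FT}, applied to real vectors.

Let $K=(d+1)N+1$, and let $\mathcal V(d,N)$ be the set of square integer matrices $V$ with columns $v^1,\dots,v^{d+1}$ of norm at most $K^{d+1}$. Let $G_V$ be the set of $x\in\R^d$ for which there are $\lambda_1,\dots,\lambda_{d+1}>0$ with
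\begin{equation}\label{eq:name}
(1,x)=\sum_{i=1}^{d+1}\lambda_iv^i,\qquad K\Big\|\sum_{j>i}\lambda_jv^j\Big\|\le\lambda_i\quad(i=1,\dots,d).
\end{equation}
For fixed $V$ this is a system of weak and strict linear inequalities in $(x,\lambda)$ of size $\preceq d+\log N$.

\begin{lemma}\label{lem:name}
For each $V\in\mathcal V(d,N)$, the set $G_V$ is contained in one $N$-cell. Every $x\in\R^d$ lies in some $G_V$, with multipliers $\lambda_i\le\|(1,x)\|$.
\end{lemma}

\begin{proof}
Let $a\in\Z^{d+1}$ have norm at most $N$, and let $x\in G_V$. If $a^\top v^i=0$ for all $i$, then $a^\top(1,x)=0$. Otherwise let $i$ be the first index with $a^\top v^i\ne0$. Then
\[
\Big|a^\top\sum_{j>i}\lambda_jv^j\Big|\le(d+1)N\lambda_i/K<\lambda_i\le|\lambda_ia^\top v^i|,
\]
so $a^\top(1,x)$ has the sign of $a^\top v^i$. In both cases the sign depends only on $V$.

Given $x$, start with $u^1=(1,x)$. If $u^i=0$, put $v^i=0$ and $\lambda_i=1$. Otherwise Dirichlet's approximation theorem gives an integer $1\le q\le K^{d+1}$ and $v^i\in\Z^{d+1}$ with
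\[
\Big\|q\,\frac{u^i}{\|u^i\|}-v^i\Big\|\le\frac1K ,
\]
and we put $\lambda_i=\|u^i\|/q$. Note that $\|v^i\|\le q$. In either case let $u^{i+1}=u^i-\lambda_iv^i$, so that $K\|u^{i+1}\|\le\lambda_i$ and $\|u^{i+1}\|\le\|u^i\|$. When $u^i\ne0$, the approximation is exact in each coordinate where $qu^i/\|u^i\|$ is an integer. These include the zero coordinates of $u^i$ and a coordinate of largest absolute value. Hence the support shrinks until it is empty, $u^{d+2}=0$, and \eqref{eq:name} holds.
\end{proof}

\section{Bilevel formulations and listings}\label{s:listing}

Here we prove Theorems~\ref{thm:listing} and~\ref{thm:price}. We begin with the passage from listings to formulations.

\begin{lemma}\label{lem:compile}
A listing of $S$ of size $s$ can be turned in polynomial time into an MIBL formulation of $S$. The formulation is BLP-UI if the listing is plain, and CBL if it is continuous. If the listing is plain and every accepted system confines all its variables to $[-R,R]$ for an integer $R\ge1$, then $\size{MILP}(S)\preceq s+\log R$.
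\end{lemma}

\begin{proof}
We use several followers with disjoint variables, each constrained only by its own variables and those of the leader. Adding their objectives merges them into one follower with the same optimal responses.

Let $\alpha,\alpha'$ be affine functions of the leader's variables. To impose $\min\{\alpha,\alpha'\}\le0$, let a continuous follower maximize $y$ subject to $y\le\alpha$ and $y\le\alpha'$, and add the upper-level constraint $y\le0$. To impose $\alpha>0$, let a follower maximize an integer $y\le-\alpha$, and add the upper-level constraint $y\le-1$.

The leader holds the variables $\xi$ of the listed systems, with their integrality constraints. The leader also holds $p\in[0,1]^k$, which we make binary by $\min\{p_i,1-p_i\}\le0$, and one variable $\gamma$ for each gate of $\Phi$. A NOT gate with input $\alpha$ is modeled by $\gamma=1-\alpha$. An AND gate is modeled by the linear constraints $\max\{0,\alpha+\alpha'-1\}\le\gamma\le\min\{\alpha,\alpha'\}$. These force all gates to their true values.

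Write the entries of $\Phi(p)$ in two's complement. Each row of the system for $T_p$ is then linear in the output bits $\gamma$ and the products $\omega=\gamma\xi_i$. A product is enforced with two more variables $t,t'$ by
\[
|\omega|\le t,\qquad|\xi_i-\omega|\le t',\qquad\min\{t,1-\gamma\}\le0,\qquad\min\{t',\gamma\}\le0 .
\]
Weak rows become upper-level constraints, and strict rows are imposed as above.

It remains to require that $p$ be accepted. If $k'=0$, the leader evaluates $\Psi$ and requires the output $1$. Otherwise a follower chooses binary $p'$ and the gate values of $\Psi(p,p')$ so as to minimize the output, and an upper-level constraint requires the output $1$. Integer follower variables were used only for strict rows and for $p'$, and integer leader variables only in $\xi$.

For the last claim, declare $p$ integer and enforce each product by $|\omega|\le R\gamma$ and $|\xi_i-\omega|\le R(1-\gamma)$. No follower is needed.
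\end{proof}

For the converse, consider the set of slack vectors at which the follower in \eqref{eq:mibl} cannot improve:
\[
\Omega=\{\sigma\in\R^m_+:\text{ no $u$ with $u_i\in\Z$ for $i\in\mathcal I_F$ satisfies }Du\le\sigma\text{ and }f^\top u>0\}.
\]
Here $m$ is the number of rows of $D$, and we may assume that $D$ has at least one row and one column. A vector $y$ with the required integrality is an optimal response to $x$ exactly when $g-Cx-Dy\in\Omega$.

\begin{lemma}\label{lem:omega}
If \eqref{eq:mibl} has size $s$, then $\varphi(\Omega)\preceq s$.
\end{lemma}

\begin{proof}
Let $N\ge1$ bound the entries of $D$ and $f$, and let $d$ be the number of follower variables. Suppose $\sigma\ge0$ and $u$ shows that $\sigma\notin\Omega$. By Lemma~\ref{lem:shrink}(ii) and (iii), subtracting an integer vector from $u$ gives another such vector, of norm at most $(d+1)\Gamma(d,N)$. Hence $\R^m_+\setminus\Omega$ is the union, over integer vectors $\bar u$ of at most this norm, of the projections onto $\sigma$ of
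\[
\{(\sigma,u):\sigma\ge0,\ Du\le\sigma,\ f^\top u>0,\ u_i=\bar u_i\text{ for }i\in\mathcal I_F\}.
\]
Now apply Lemma~\ref{lem:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listing}]
Lemma~\ref{lem:compile} gives one direction. For the other, let \eqref{eq:mibl} be a formulation of $S$ of size $s$. By Lemma~\ref{lem:omega}, $\Omega$ is a union of $N$-cells for $N=2^{(s+2)^c}$, where $c$ is an absolute constant.

An index consists of $V\in\mathcal V(m,N)$ and rational vectors $\bar\sigma,\bar\lambda$ of polynomial length. Accept it if $(\bar\sigma,\bar\lambda)$ solves the system defining $G_V$ and $\bar\sigma\in\Omega$. By Lemma~\ref{lem:closure}(i), the last condition says that no rational vector $u$ of polynomial length is improving, so it can be tested with $p'=u$. The system listed for this index is
\[
Ax+By\le b,\qquad g-Cx-Dy\in G_V,\qquad x_i\in\Z\ (i\in\mathcal I_L),\qquad y_i\in\Z\ (i\in\mathcal I_F).
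\]
If the index is accepted, then $G_V\subseteq\Omega$ by Lemma~\ref{lem:name}. Conversely, each point of $\Omega$ lies in some $G_V\subseteq\Omega$, and this $V$ extends to an accepted index by Lemma~\ref{lem:closure}(i). So we have a listing of $S$.

If $\mathcal I_F=\emptyset$, use instead a set $J$ of rows of $D$ as the index. Accept $J$ if $f$ lies in the cone generated by these rows, which can be tested in polynomial time. List the system formed by the leader's constraints and $Cx+Dy\le g$, with equality in the rows of $J$. Zero rows keep its dimensions fixed. By complementary slackness this is a plain listing of $S$, and it is continuous if $\mathcal I_L=\emptyset$.
\end{proof}

We record a consequence. For pure integer bilevel programs, short solutions and membership in $\Sigma_2^p$ are due to Sugishita and Carvalho \cite{SC}, who also argue through short improving directions.

\begin{lemma}\label{lem:member}
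Given an MIBL formulation of $S$ and a rational $x$, deciding whether $x\in S$ is in $\Sigma_2^p$. For BLP-UI formulations it is in $\NP$. If $S\ne\emptyset$, then $S$ contains a rational point of length $\preceq\size{MIBL}(S)$.
\end{lemma}

\begin{proof}
Pass to a listing. Guess an index $p$ and a solution showing that $x\in T_p$, and check that $p$ is accepted. By Lemma~\ref{lem:closure}(i) the solution can be taken of polynomial length. The same lemma, applied to a nonempty accepted $T_p$, gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}, except for bounded sets]
Let $\size{MIBL}(S)\le s$. By Theorem~\ref{thm:listing} and Lemma~\ref{lem:closure}, $\cl(S)$ has a listing of size $\preceq s$ with no strict rows. An index $p$ is accepted exactly when the circuit $p'\mapsto\neg\Psi(p,p')$ is unsatisfiable. For large $c$, an encoding of this circuit of length $s^c$ can be computed from $p$. Feed it to a nondeterministic circuit of size $\nu(s^c)$, and append the guessed bits to the index. The new listing is plain, so $\rho(s)\preceq\nu(s^c)$.

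Conversely, let $U_s\subseteq\{0,1\}^s$ be the set of encodings of unsatisfiable circuits. It is closed and has a listing of size $\preceq s$ with $T_p=\{p\}$. So $\size{UI}(U_s)\le\rho(s^c)$ for large $c$, and Lemma~\ref{lem:member} gives $\nu(s)\preceq\rho(s^c)$. The function $\nu$ is polynomially bounded exactly when $\coNP\subseteq\NP/\poly$.

If $\NP=\coNP$, the nondeterministic circuit above can be built in polynomial time, and then so can the whole formulation. If a polynomial-time conversion exists, applying it to $U_s$ and using Lemma~\ref{lem:member} puts unsatisfiability in $\NP$.
\end{proof}

The version for bounded sets is proved in Section~\ref{ss:proof}.

\section{Formulations from membership tests}\label{s:membership}

We now turn to Theorems~\ref{thm:main} and~\ref{thm:height}. Section~\ref{ss:height} bounds heights, Section~\ref{ss:JL} treats the unbounded directions of MILP-representable sets, and Section~\ref{ss:proof} assembles the proofs. Section~\ref{ss:gaps} contains the lower bounds.

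\subsection{The height of a representable set}\label{ss:height}

The first lemma eliminates integer variables. A pure integer counterpart appears in \cite{HKMMZ}.

\begin{lemma}\label{lem:local}
A set $T\subseteq\R^n$ with a generalized MILP formulation of size $s$ is a finite union of sets of height $\preceq s$.
\end{lemma}

\begin{proof}
Give each integer coordinate of $x$ an auxiliary copy, and eliminate the continuous auxiliary variables by Lemma~\ref{lem:proj}. This gives $T=\{x:(x,z)\in G\text{ for some }z\in\Z^d\}$, where $G$ is a generalized polyhedron with integer data bounded by $N$, and $d+\log N\preceq s$. We may assume $d\ge1$.

Let $(x,z)\in G$ with $z\in\Z^d$. Make all rows of $G$ weak and fix $x$. A minimal face of the resulting polyhedron in $\R^d$ contains a basic solution $v$. By Cramer's rule $v=(Ux+e)/Q$, where $U$, $e$ and $Q\ge1$ are integral, have length $\preceq s$, and depend only on the chosen basis.

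Apply Lemma~\ref{lem:shrink}(ii) with $q=1$ to $z-v$, and let $z'=z-w$. Each row of $G$ has a slack $\sigma\ge0$ at $(x,v)$. So part (iii) of that lemma shows that $(x,z')\in G$, strict rows included. The vector
\[
\delta=z'-U\floor{x/Q}=(z'-v)+e/Q+U\big(x/Q-\floor{x/Q}\big)
\]
is integral and has length $\preceq s$. Hence $T$ is the union of the sets $\{x:(x,U\floor{x/Q}+\delta)\in G\}$ over finitely many integral triples $(Q,U,\delta)$ of length $\preceq s$.
\end{proof}

The moduli in this union may differ. To combine them, we use that a set of small height is periodic inside each cell.

\begin{lemma}\label{lem:periodic}
Let $S\subseteq\R^n$ be a Boolean combination of sets \eqref{eq:atom} with modulus $Q\le2^h$. Let $N\ge(n+1)4^h$ and let $Z$ be an $N$-cell. For $x\in Z$ and $w\in\rec(Z)\cap\Z^n$, we have $x\in S$ if and only if $x+Qw\in S$.
\end{lemma}

\begin{proof}
Let $\psi(y)=a^\top y+b^\top\floor{y/Q}-\beta$ be as in \eqref{eq:atom}, and put $\ell=Qa+b$. Then $\|\ell\|\le N$, and $|Q\psi(y)-\ell^\top y|\le(n+1)4^h\le N$ for all $y$. If $\ell^\top w=0$, then $\psi(x+Qw)=\psi(x)+\ell^\top w=\psi(x)$. If $\ell^\top w>0$, the ray $x+\R_+w\subseteq Z$ contains a point $y$ with $\ell^\top y>N$. This inequality then holds on all of $Z$, so $\psi>0$ on $Z$. The case $\ell^\top w<0$ is symmetric.
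\end{proof}

\begin{lemma}\label{lem:polyhedral}
Let $S\subseteq\R^n$ be a finite union of sets of height at most $h$. Then $S$ has finite height. If $S$ is bounded or polyhedral, then $\varphi(S)\preceq n+h$.
\end{lemma}

\begin{proof}
Let $\bar Q$ be a common multiple of the moduli, and let $Q$ be one of them. The vector $\floor{x/Q}-(\bar Q/Q)\floor{x/\bar Q}$ takes finitely many values. It equals $\delta$ exactly when $Q\delta\le x-\bar Q\floor{x/\bar Q}<Q(\delta+\mathbf 1)$ in every coordinate. So every set in the union can be rewritten with modulus $\bar Q$, and $h(S)<\infty$.

Now suppose $S$ is bounded or polyhedral. Let $N=(n+1)4^h$, $\Gamma=\Gamma(n,N)$ and $X=[-\Gamma,\Gamma]^n$. Take an $N$-cell $Z$, a point $x\in Z$ and $w\in\rec(Z)\cap\Z^n$. By Lemma~\ref{lem:periodic}, membership of $x+tw$ in $S$ is a periodic function of real $t\ge0$. By the assumption on $S$ it is eventually constant. Therefore it is constant. Since $\rec(Z)$ is generated by integer vectors, Lemma~\ref{lem:shrink}(i) gives
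\[
S\cap Z=(S\cap Z\cap X)+\rec(Z).
\]
On $X$, each vector $\floor{x/Q}$ has norm at most $\Gamma$. Splitting $X$ according to its value shows that $\varphi(S\cap Z\cap X)\preceq n+h$. Thus $S\cap Z$ is a union of projections of sets $\{(x,x^0):x^0\in Z',\ x-x^0\in\rec(Z)\}$, where $Z'$ is an $N'$-cell and $\log N'\preceq n+h$. Lemma~\ref{lem:proj} finishes the proof.
\end{proof}

\subsection{A short Jeroslow--Lowe decomposition}\label{ss:JL}

The monoid in Theorem~\ref{thm:JL} may have exponentially many generators, and a membership test does not identify them. We show that it can be replaced by a dilate of the set of all integer points in the recession cone.

\begin{lemma}\label{lem:shortJL}
Let $S\subseteq\R^n$ be nonempty, MILP-representable and of finite height $h$. There are positive integers $Q',R$ of length $\preceq n+h$ such that
\[
S=\big(S\cap[-R,R]^n\big)+Q'\big(\rec(S)\cap\Z^n\big).
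\]
\end{lemma}

\begin{proof}
Let $Q$ be the modulus of $S$. Put $W=\rec(S)$ and
\[
N_1=(n+1)4^h,\quad\Gamma_1=\Gamma(n,N_1),\quad\Delta=(n\Gamma_1)^n,\quad N_2=n\Delta\Gamma_1,\quad\Gamma_2=\Gamma(n,N_2).
\]
Note that $N_2\ge N_1$. Let $Q'$ be the least multiple of $Q$ exceeding $N_2+n(n+1)\Delta\Gamma_2$, and let $R=(n+1)Q'\Gamma_1$.

\medskip
\noindent\emph{Claim 1: If an $N_1$-cell $Z$ meets $S$, then $\rec(Z)\subseteq W$. Moreover, $W=\{y:c^\top y\ge0\text{ for all }c\in\mathcal C\}$ for a set $\mathcal C$ of integer vectors of norm at most $\Delta$, and $c^\top x\ge-N_2$ for all $c\in\mathcal C$ and $x\in S$.}

\smallskip
Let $x\in S\cap Z$ and $w\in\rec(Z)\cap\Z^n$. By Lemma~\ref{lem:periodic}, $x+tQw\in S$ for all $t\in\Z_+$. These points stay at bounded distance from $W$, so $w\in W$. This proves the first assertion. Let $W'$ be the cone generated by the integer vectors in $W$ of norm at most $\Gamma_1$. Lemma~\ref{lem:shrink}(i) now gives
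\[
S\subseteq[-\Gamma_1,\Gamma_1]^n+W'.
\]
So $W$ stays at bounded distance from its subcone $W'$, which forces $W=W'$. Cramer's rule gives $\mathcal C$, and the displayed inclusion gives $c^\top x\ge-N_2$.

\medskip
\noindent\emph{Claim 2: If $x\in S$ and $r\in W\cap\Z^n$, then $x'=x+Q'r$ lies in $S$.}

\smallskip
Let $Z$ be the $N_2$-cell of $x'$. By Lemma~\ref{lem:shrink}(ii) there is $w\in\rec(Z)\cap\Z^n$ with $\|x'-w\|\le(n+1)\Gamma_2$. Let $c\in\mathcal C$. The inequality $c^\top y\ge-N_2$ holds at $x'$, hence on $Z$, and so $c^\top w\ge0$. If $c^\top r>0$, then $c^\top r\ge1$ and
\[
c^\top w\ \ge\ c^\top x+Q'-n(n+1)\Delta\Gamma_2\ >\ 0 .
\]
Therefore $w\in W$, and $kw-r\in W$ for some positive integer $k$.

Write $S=P+M$ as in Theorem~\ref{thm:JL}. Since $\cone(M)=W$, there is a positive integer $\tau$ such that $\tau r$, $\tau w$ and $\tau(kw-r)$ lie in $M$. We need no bound on $k$ or $\tau$. Consider
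\[
H=\{(i,j)\in\Z^2:x+Q(ir+jw)\in S\}.
\]
This set contains $(0,0)$. As $S+M=S$, it is closed under adding $(\tau,0)$, $(0,\tau)$ and $(-\tau,k\tau)$.

At the points $y=x+Q(ir+jw)$ with $(i,j)\in\Z^2$, each function $a^\top y+b^\top\floor{y/Q}$ agrees with an affine function of $(i,j)$. Hence there are finitely many lines in $\R^2$ such that membership in $H$ is constant on the integer points of any convex set avoiding them. Let $i_0=Q'/Q$. Choose a closed axis-parallel square of side $\tau$ in the quadrant $\{i\ge i_0,\ j\ge0\}$ that avoids these lines. It contains a point of $\tau\Z_+^2\subseteq H$, so all its integer points are in $H$. One of them has first coordinate congruent to $i_0$ modulo $\tau$. Adding a nonnegative multiple of $(-\tau,k\tau)$ to it gives a point $(i_0,j)\in H$ with $j\ge0$. This says that $x'+Qjw\in S$. Lemma~\ref{lem:periodic} now gives $x'\in S$.

\medskip
Claim 2 proves the inclusion $\supseteq$. For the other inclusion, let $x\in S$ and let $Z$ be its $N_1$-cell. Lemma~\ref{lem:shrink}(ii) with $q=Q'$ gives $w\in\rec(Z)\cap\Z^n$ with $x-Q'w\in Z\cap[-R,R]^n$. Then $w\in W$ by Claim 1, and $x-Q'w\in S$ by Lemma~\ref{lem:periodic}.
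\end{proof}

\subsection{Proofs of the characterizations}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the right-hand sides. By Lemma~\ref{lem:member},
\[
\cert_2(S)\preceq\size{MIBL}(S)+h\qquad\text{and}\qquad\cert_1(S)\preceq\size{UI}(S)+h ,
\]
and $\size{UI}(S)$ is at most $\size{CBL}(S)$ and $\size{MILP}(S)$. For (iv), let $P$ be the linear relaxation of a MILP formulation of $S$, and let $\pi$ be the projection onto $\R^n$. Then $S\subseteq\pi(P)$, and $S$ contains a translate of the projection of the integer points of $\rec(P)$. So $\rec(S)=\pi(\rec(P))$, and $\size{LP}(\rec(S))\preceq\size{MILP}(S)$.

We now construct formulations. Each construction uses systems of size $\preceq n+h$, with exponents that do not depend on $\kappa$. By Lemma~\ref{lem:closure}(i), we can fix $\kappa$ in Definition~\ref{def:cert} so that each of these systems, if feasible, has a solution that is an $L$-bit point for $L=(n+h)^\kappa$.

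(i) Let $Q$ be the modulus of $S$. For $V\in\mathcal V(2n,2^h)$ put
\[
T_V=\{x:\text{ there is }z\in\Z^n\text{ with }0\le x_i-Qz_i<Q\text{ for all $i$ and }(x,z)\in G_V\}.
\]
Membership of $x$ in $S$ depends only on the $2^h$-cell of $(x,\floor{x/Q})$. So, by Lemma~\ref{lem:name}, the sets $T_V$ cover $\R^n$, and each lies inside $S$ or is disjoint from it. Let $\Theta$ be a circuit attaining $\cert_2(S)$. An index consists of $V$, an $L$-bit point $(\bar x,\bar z,\bar\lambda)$, and an existential input $p$ of $\Theta$. Accept it if $(\bar x,\bar z,\bar\lambda)$ solves the system for $T_V$ and $\Theta(\bar x,p,p')=1$ for all $p'$. List $T_V$. The sets listed for accepted indices are exactly those $T_V$ that meet $S$. We thus have a listing of $S$ of size $\preceq h+\cert_2(S)$, and Lemma~\ref{lem:compile} applies.

(ii) Repeat the construction with a circuit attaining $\cert_1(S)$, and pass to closures by Lemma~\ref{lem:closure}. This gives a plain listing of $\cl(S)=S$.

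(iii) By Lemma~\ref{lem:polyhedral}, $\varphi(S)\preceq n+h$. Proceed as in (ii), with the sets $G_V$ for $V\in\mathcal V(n,2^{\varphi(S)})$ in place of the sets $T_V$. No integer variables occur, so the listing is continuous.

(iv) Take $Q',R$ from Lemma~\ref{lem:shortJL} and let $S_0=S\cap[-R,R]^n$. This set is closed, and $\varphi(S_0)\preceq n+h$ by Lemma~\ref{lem:polyhedral}. Let $\Theta$ attain $\cert_1(S)$. An index consists of $V\in\mathcal V(n,2^{\varphi(S_0)})$, an $L$-bit point $(\bar x,\bar\lambda)$ and an input $p$. Accept it if $(\bar x,\bar\lambda)$ solves the system for $G_V$, $\|\bar x\|\le R$ and $\Theta(\bar x,p)=1$. List the system \eqref{eq:name} with $\|x\|\le R$, and with $0\le\lambda_i\le R$ in place of $\lambda_i>0$.

For an accepted index, $G_V$ is a nonempty subset of $S_0$. The listed set lies in $\cl(G_V)$, hence in $S_0$. By Lemma~\ref{lem:name}, including its bound on the multipliers, these sets cover $S_0$. The last part of Lemma~\ref{lem:compile} gives $\size{MILP}(S_0)\preceq h+\cert_1(S)$. Finally, by Lemma~\ref{lem:shortJL},
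\[
x=x^0+Q'z,\qquad x^0\in S_0,\qquad z\in\rec(S),\qquad z\in\Z^n
\]
is a MILP formulation of $S$ of the required size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
The empty set is trivial. A nonempty set of finite height is MIBL-representable by Theorem~\ref{thm:main}(i). Conversely, by Theorem~\ref{thm:listing} and Lemma~\ref{lem:local}, an MIBL-representable set is a finite union of sets of height $\preceq\size{MIBL}(S)$. Apply Lemma~\ref{lem:polyhedral} to this union, and then to $S$ as a union with one member.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
If the conditions hold, the relevant right-hand side in Theorem~\ref{thm:main} is polynomially bounded in $k$. Conversely, suppose that formulations of polynomial size exist. Theorem~\ref{thm:height} bounds $n_k+\varphi(S_k)$. Lemma~\ref{lem:member}, with the formulations as advice, places $\mathcal L$ in the stated class. In the MILP case, Theorem~\ref{thm:main}(iv) bounds $\size{LP}(\rec(S_k))$.
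\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price} for bounded sets]
By Theorem~\ref{thm:height}, a nonempty compact BLP-UI-representable set $T$ is a finite union of rational polytopes, and $h(T)\preceq\size{UI}(T)$. It is MILP-representable with $\rec(T)=\{0\}$. Parts (ii) and (iv) of Theorem~\ref{thm:main} give $\size{MILP}(T)\simeq\size{UI}(T)$. The sets $U_s$ are bounded, so both inequalities proved in Section~\ref{s:listing} carry over.
\end{proof}

\subsection{Exponential gaps}\label{ss:gaps}

We use two published bounds. Every linear extended formulation of the perfect matching polytope of $K_m$ has $2^{\Omega(m)}$ inequalities \cite{Rothvoss}, and $\lcm(1,\dots,t)\ge2^t$ for $t\ge7$ \cite{Nair}.

\begin{proof}[Proof of Corollary~\ref{cor:gaps}]
(i) Take as an index $\binom m2$ perfect matchings, not necessarily distinct, and list the cone they generate. By Carath\'eodory's theorem this is a continuous listing of $C_m$. Now let $C_m=\bigcup_iT_i$, where the $T_i$ are nonempty and given by MILP formulations. The union of the cones $\rec(T_i)$ is closed and at finite Hausdorff distance from $C_m$, so it equals $C_m$. By convexity $C_m=\sum_i\rec(T_i)$. As in the proof of Theorem~\ref{thm:main}, setting the right-hand sides to zero and dropping integrality gives linear formulations of the cones $\rec(T_i)$. Forming their sum and imposing $\sum_ex_e=m/2$ adds only equations, and yields the perfect matching polytope.

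(ii) Let $k\ge3$, and let $E_k$ consist of the integers $x$ such that some $q\in\{2,\dots,2^k\}$ does not divide $x$. It has a plain listing with index $q$ and system $1\le x-qz\le q-1$, $x,z\in\Z$. Add the constraints $x\in\Z$ and $x\ge1$ to a formulation of $\R\setminus E_k$. The resulting set is nonempty, and its least element is $\lcm(1,\dots,2^k)\ge2^{2^k}$. Lemma~\ref{lem:member} gives the lower bound.
\end{proof}

\begin{remark}\label{rem:limits}
For sets that are not polyhedral, the role of the height in Theorem~\ref{thm:main} cannot be weakened in either of two natural ways. Let $k\ge3$.

First, $h$ cannot be deleted from the left-hand sides. Consider the set of $(x,t)\in\R^{k+1}$ with the MILP formulation
\[
t=z+\sum_{i=1}^k2^iy_i,\qquad0\le y_i\le x_i,\qquad0\le z-y_i\le t-x_i,\qquad z\in\Z .
\]
For $v\in\{0,1\}^k$ and $t\ge0$, the point $(tv,t)$ is in this set exactly when $t$ is a multiple of $1+\sum_i2^iv_i$. Each such ray eventually stays in one cell. By Lemma~\ref{lem:periodic}, every odd number below $2^{k+1}$ therefore divides the modulus, so the height is at least $2^k$.

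Second, the common modulus cannot be replaced by one modulus for each member of a union. For $Y\subseteq\{0,\dots,2^k-1\}$ let
\[
S_Y=\{(x,y)\in\Z^2:x\ge1,\ 0\le y<2^k,\ \text{and }(x\in E_k\text{ or }y\in Y)\}.
\]
Each $S_Y$ is a finite union of sets of height $\preceq k$. Also $\cert_1(S_Y,L)\preceq k+L$ for every $L$. Indeed, for $L\le2^k$ every positive $L$-bit integer is in $E_k$, and for $L>2^k$ we can afford trial division and a table of $Y$. Yet the $2^{2^k}$ sets $S_Y$ are distinct, so one of them has $\size{MIBL}(S_Y)=\Omega(2^k)$.
\end{remark}

\section{Conclusion}\label{s:conclusion}

For finite unions of rational polyhedra, the size of a MILP formulation is governed by coefficient length, the complexity of certifying membership, and the recession cone. A continuous follower makes the recession cone irrelevant, and an integer follower adds one universal quantifier to the membership test. In particular, for compact sets of polynomial dimension and facet complexity, proving a superpolynomial lower bound on MILP formulation size is the same problem as proving one for nondeterministic circuits.

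Two questions remain open. The first concerns MILP-representable sets that are not polyhedral and have large height, such as the first set in Remark~\ref{rem:limits}. Theorem~\ref{thm:listing} describes their bilevel formulation sizes, but we have not determined their MILP formulation sizes. An answer must take into account how periods vary over the faces of the recession cone. The second concerns the exponents. We have not tried to optimize them, and the matrices in Lemma~\ref{lem:name} alone take on the order of $d^3\log(dN)$ bits. Shorter names for cells would bring the constructions closer to practical use.

\begin{thebibliography}{99}

\bibitem{BRS} A.~Basu, C.~T. Ryan, and S.~Sankaranarayanan. Mixed-integer bilevel representability. \emph{Mathematical Programming}, 185:163--197, 2021. arXiv:1808.03865.

\bibitem{Buchheim} C.~Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulation. \emph{Operations Research Letters}, 51:618--622, 2023.

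\bibitem{CWZ} A.~Cevallos, S.~Weltge, and R.~Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In \emph{Proceedings of SODA}, 2018.

\bibitem{CCZ} M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli. \emph{Integer Programming}. Springer, 2014.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264, 1986.

\bibitem{FK} H.~Fournier and P.~Koiran. Lower bounds are not easier over the reals: inside PH. In \emph{Proceedings of ICALP}, 2000.

\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.

\bibitem{HKMMZ} C.~Haase, S.~N. Krishna, K.~Madnani, O.~S. Mishra, and G.~Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. In \emph{Proceedings of ICALP}, 2024.

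\bibitem{HWZ} R.~Hildebrand, R.~Weismantel, and R.~Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. In \emph{Proceedings of SODA}, 2017.

\bibitem{Jeroslow85} R.~G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Mathematical Programming}, 32:146--164, 1985.

\bibitem{JL} R.~G. Jeroslow and J.~K. Lowe. Modelling with integer variables. \emph{Mathematical Programming Studies}, 22:167--184, 1984.

\bibitem{KQR} M.~K\"oppe, M.~Queyranne, and C.~T. Ryan. Parametric integer programming algorithm for bilevel mixed integer programs. \emph{Journal of Optimization Theory and Applications}, 146:137--150, 2010.

\bibitem{LVZ} M.~Lubin, J.~P. Vielma, and I.~Zadik. Mixed-integer convex representability. \emph{Mathematics of Operations Research}, 47:720--749, 2022.

\bibitem{MadH} F.~Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. \emph{Journal of the ACM}, 31:668--676, 1984.

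\bibitem{Nair} M.~Nair. On Chebyshev-type inequalities for primes. \emph{American Mathematical Monthly}, 89:126--129, 1982.

\bibitem{Rothvoss} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{Journal of the ACM}, 64(6), Article 41, 2017.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SC} N.~Sugishita and M.~Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369, 2026.

\bibitem{Vielma} J.~P. Vielma. Mixed integer linear programming formulation techniques. \emph{SIAM Review}, 57:3--57, 2015.

\bibitem{VEF} \emph{Virtual extended formulations from efficient optimization}. Preprint, arXiv:2612.21167, 2026.

\bibitem{Weispfenning} V.~Weispfenning. Mixed real-integer linear quantifier elimination. In \emph{Proceedings of ISSAC}, 1999.

\bibitem{Woeginger} G.~J. Woeginger. The trouble with the second quantifier. \emph{4OR}, 19:157--181, 2021.

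\bibitem{XWY} T.~Xu, L.~Wei, and K.~Yu. A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152, 2026.

\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43:441--466, 1991.

\end{thebibliography}
\end{document}
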